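\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\GW}{\mathrm{GW}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\Quad}{\mathrm{Quad}}
\newcommand{\Rig}{\mathrm{Rig}}
\newcommand{\sacc}{\sigma_n^{\mathrm{acc}}}
\newcommand{\sexa}{\sigma_n^{\mathrm{ex}}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}

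\title{Tightness and Noise Thresholds of Distance Profile Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distance profile distance is a lower bound on the Gromov-Wasserstein distance that is computed by a linear program. We determine how much this relaxation loses in Euclidean space of fixed dimension $d$. First, we prove a reverse inequality. Outside the zero set of one polynomial in the moments of the first object, the linear program approximates the Gromov-Wasserstein distance within a constant factor, whatever the second object and the number of points. Second, for every bounded density with exponentially decaying tails, we find the noise level at which the accuracy of distance profile matching drops from one to zero. It is governed by a single integer $r$, the rank of the profile map, which also determines the sample complexity exponent. For generic compactly supported densities, the method attains the information-theoretic thresholds $n^{-1/d}$ and $n^{-2/d}$ for almost exact and exact recovery. For the standard Gaussian, its thresholds are instead $n^{-d/(2d-1)}$ and $n^{-(d+1)/(2d-1)}$.
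\end{abstract}

\section{Introduction}
\label{sec:intro}

Two scans of one object rarely share a coordinate system, so it is natural to match them using only the distances within each scan. The Gromov-Wasserstein (GW) distance \cite{memoli} formalizes this idea, at the price of a nonconvex quadratic program. A popular shortcut describes each point by its distance profile, the distribution of its distances to the other points, and matches points with similar profiles. The resulting linear program is the third lower bound of M\'emoli \cite{memoli}, called the distance profile distance (DPD) by Hur and Khoo \cite{hk}. The basic question is how much is lost by taking this shortcut.

On the metric side, the DPD never exceeds the GW distance, and it can vanish between noncongruent clouds in $\R^3$ \cite{pc}. Generic finite clouds are determined by their distance distributions \cite{bk} and by their profiles \cite{wk}, and injectivity for certain curves and metric graphs is established in \cite{mn}. These are statements about exact equality. They do not say that a small DPD forces a small GW distance, uniformly as an object is sampled more finely. Recently, Hur, Khoo, and Wang \cite{hkw} obtained a reverse bound of H\"older type, under a mass growth condition, for profiles attached to pairs of points. Their result covers general compact spaces, but its objective is again quadratic in the coupling.

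On the statistical side, Hur and Khoo \cite{hk} prove that distance profile matching recovers a hidden permutation when the noise is small compared with the minimum separation of the profiles. The size of this separation is left as a hypothesis. Their simulations suggest a phase transition in the noise level, which they leave open, along with guarantees in the Hamming distance. They also give upper bounds on the sampling error of the DPD, of order $n^{-1/d}$ in general and $n^{-1/t}$ for mixtures of $t$ rotationally invariant components, without lower bounds. The benchmarks for the matching problem itself are known: almost exact and exact recovery are possible up to noise levels $n^{-1/d}$ and $n^{-2/d}$, respectively \cite{knw,wwxy,so}. In the Gaussian model with an unknown rotation, \cite{wwxy} attains these levels by a search over the orthogonal group.

This paper answers both questions in fixed dimension. Theorem \ref{thm:reverse} gives a nonzero polynomial $\Lambda \ge 0$ in the moments of $\mu$ such that the DPD $\fT_p$ satisfies
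\[
\Lambda(\mu)\, \GW_p(\mu,\nu) \le \fT_p(\mu,\nu) \le \GW_p(\mu,\nu)
\]
for all $\mu$ on the unit ball, all $\nu$ on $\R^d$, and all $p \ge 1$. We then attach to every density an integer $r \in \{1,\dots,d\}$, its profile rank. Theorem \ref{thm:sample} shows that the sampling error of the DPD has exponent exactly $1/\max\{r,2\}$. Theorems \ref{thm:accuracy} and \ref{thm:exact} locate the phase transitions in terms of $r$ and $d$. When $r=d$, which is the generic case, distance profile matching attains both benchmarks without estimating the rigid motion. When $r<d$, the sampling error can be smaller, but the accuracy threshold is lower by a power of $n$.

\paragraph{Organization} Section \ref{sec:foundations} compares the DPD with the GW distance and introduces the profile rank. Section \ref{sec:matching} gives the noise thresholds. The proofs are in Appendix \ref{sec:proofs}, and the lemmas they use are in Appendix \ref{sec:lemmas}.

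\paragraph{Notation} We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball of $\R^d$, and $\mathscr{P}(E)$ for the Borel probability measures on $E$. The set of couplings of $\mu$ and $\nu$ is $\Pi(\mu,\nu)$, and $W_p$ is the Wasserstein distance. On the line, $W_1$ is the $L^1$ distance between distribution functions; $\|\cdot\|_1$ denotes the norm of $L^1(\R)$. Rigid motions include reflections. We use $[n]=\{1,\dots,n\}$, and $\wedge,\vee$ for minimum and maximum. The positive constants $c,C$ may change from line to line and never depend on $n$.

\section{Foundations: Tightness and Sample Complexity}
\label{sec:foundations}

\subsection{Background: Three Costs of a Coupling}

\begin{definition}
The distance profile of $\mu \in \mathscr{P}(\R^d)$ at $x \in \R^d$ is the law $\mu_x$ of $|x-Z|$, where $Z \sim \mu$. For $\gamma \in \Pi(\mu,\nu)$ and $1 \le p < \infty$, let
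\begin{align*}
\Lin_p(\gamma)^p &= \int W_p^p(\mu_x,\nu_y) \dd\gamma(x,y), \\
\Quad_p(\gamma)^p &= \iint \big||x-x'|-|y-y'|\big|^p \dd\gamma(x,y) \dd\gamma(x',y'), \\
\Rig_p(\gamma)^p &= \inf_{T \text{ rigid}} \int |x-Ty|^p \dd\gamma(x,y).
\end{align*}
The DPD is $\fT_p(\mu,\nu)=\inf_\gamma \Lin_p(\gamma)$, and the GW distance is $\GW_p(\mu,\nu)=\inf_\gamma \Quad_p(\gamma)$.
\end{definition}

Any coupling of $\mu$ and $\nu$ induces a coupling of $\mu_x$ and $\nu_y$. Together with the triangle inequality, this gives the standard bounds
\begin{equation}
\label{eq:easy}
\Lin_p(\gamma) \le \Quad_p(\gamma) \le 2\,\Rig_p(\gamma)
\end{equation}
and
\begin{equation}
\label{eq:lip}
W_p(\mu_x,\nu_y) \le |x-y| + W_p(\mu,\nu).
\end{equation}

\subsection{A Reverse Inequality}

Our first result closes the chain \eqref{eq:easy}.

\begin{theorem}
\label{thm:reverse}
For every $d \ge 1$, there is a nonnegative polynomial $\Lambda \not\equiv 0$ in finitely many moments $\int z^\alpha \dd\mu(z)$, $\alpha \neq 0$, depending only on $d$, with the following property. For all $\mu \in \mathscr{P}(B)$, $\nu \in \mathscr{P}(\R^d)$, $p \ge 1$, and $\gamma \in \Pi(\mu,\nu)$,
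\[
2\Lambda(\mu)\,\Rig_p(\gamma) \le \Lin_p(\gamma).
\]
In particular, $\Lambda(\mu)\,\GW_p(\mu,\nu) \le \fT_p(\mu,\nu) \le \GW_p(\mu,\nu)$.
\end{theorem}

The comparison holds for each coupling. Hence, if $\Lambda(\mu)>0$, every solution of the linear program solves the GW problem within the factor $1/\Lambda(\mu)$. Within the same factor, it also solves the problem of optimal transport up to a rigid motion. Nothing is assumed about $\nu$, which may contain noise, deformations, and distant outliers.

\begin{remark}[Scope of Theorem \ref{thm:reverse}]
\label{rmk:generic}
Let $\mu \in \mathscr{P}(B)$ have a density, and let $\varphi$ be the vector of monomials whose moments enter $\Lambda$, centered under $\mu$. For small $a$, the measure $\mu_a=(1+\langle a,\varphi\rangle)\mu$ is a probability measure. Its moments are affine in $a$, and the linear part is the covariance matrix of $\varphi$, which is invertible. Thus $a \mapsto \Lambda(\mu_a)$ is a nonzero polynomial, and $\Lambda(\mu_a)>0$ for almost every $a$. In this sense, we call measures with $\Lambda>0$ generic. Moreover, $\Lambda$ is Lipschitz on $(\mathscr{P}(B),W_1)$. One approximation factor therefore serves all clouds in $B$ that are close to a generic measure, however many points they contain. Some exceptional set is necessary, by the examples of \cite{pc}.
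\end{remark}

The proof uses the even moments of the profile,
\[
P_k(x)=\int |x-z|^{2k} \dd\mu(z),
\]
which are polynomials in $x$. For generic $\mu$, we show that $x$ is in turn a polynomial in $P_1(x),\dots,P_{2d+1}(x)$. A coupling of small cost must then lie near the graph of a polynomial map, and a comparison of degrees shows that this map is nearly rigid.

\subsection{Sample Complexity: The Profile Rank as Effective Dimension}

The remaining results cover nongeneric measures as well, under the following assumption. It includes bounded densities with compact support and mixtures of nondegenerate Gaussians.

\begin{assumption}
\label{a:density}
The dimension $d \ge 2$ is fixed, and $\mu$ has a density $f$ with $f(x) \le C_0 e^{-c_0|x|}$ for some $C_0,c_0>0$.
\end{assumption}

\begin{definition}
Let $r(x)$ be the dimension of the span of $\{\nabla P_k(x) : k \ge 1\}$. The profile rank of $\mu$ is $r=\max_{x \in \R^d} r(x)$. A point $x$ is regular if $r(x)=r$.
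\end{definition}

We have $1 \le r \le d$. The regular points form an open set of full Lebesgue measure, because the minors formed from the gradients are polynomials.

\begin{example}
\label{ex:rank}
(a) If $\mu \in \mathscr{P}(B)$ is generic, then $r=d$ and every point is regular. This follows by differentiating \eqref{eq:inverse} below.

(b) For a mixture of $t$ rotationally invariant components, each $P_k$ is a polynomial in the $t$ squared distances to the centers, so $r \le t$. In particular, $r=1$ if $\mu$ is rotationally invariant.

(c) For $\mu=N(0,\Sigma)$, the $k$-th cumulant of $|x-Z|^2$ is $2^{k-1}(k-1)!\,(\operatorname{tr}\Sigma^k+k\,x^\top\Sigma^{k-1}x)$. The gradients therefore span the same space as $x,\Sigma x,\Sigma^2x,\dots$, and $r$ is the number of distinct eigenvalues of $\Sigma$.
\end{example}

\begin{theorem}
\label{thm:sample}
Under Assumption \ref{a:density}, let $\hat\mu$ be the empirical measure of $n \ge 2$ independent samples from $\mu$. Then
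\[
c\,n^{-1/(r\vee 2)} \le \E\,\fT_1(\mu,\hat\mu) \le C\,n^{-1/(r\vee 2)} (\log n)^{1\{r=2\}},
\]
where $c,C$ depend only on $\mu$. Moreover, $\fT_1(\mu,\nu) \ge c\,n^{-1/r}$ for every $\nu$ supported on $n$ points.
\end{theorem}

Thus the curse of dimensionality suggested by the upper bound of \cite{hk} occurs for every generic density, and no better placement of the points removes it.

\section{Distance Profile Matching and Its Phase Transitions}
\label{sec:matching}

\subsection{Algorithms and Model}

We use the noise model of \cite{hk} with random locations. Let $\theta_1,\dots,\theta_n$ be independent samples from $\mu$, and let
\begin{equation}
\label{eq:model}
X_i=\theta_i+\sigma\xi_i, \qquad Y_{\pi^\ast(i)}=T\theta_i+\sigma\zeta_i.
\end{equation}
Here $T$ is an unknown rigid motion, $\pi^\ast$ is an unknown permutation, and the $\xi_i,\zeta_i$ are independent standard Gaussian vectors, independent of the locations. The noise level $\sigma=\sigma_n$ tends to zero. With $\hat\mu^X,\hat\mu^Y$ the empirical measures of the two clouds, put
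\[
W(i,j)=W_1(\hat\mu^X_{X_i},\hat\mu^Y_{Y_j}).
\]
The \emph{nearest profile rule} takes $\hat\pi(i)$ to minimize $W(i,\cdot)$. The \emph{assignment rule} takes $\hat\pi$ to minimize $\sum_i W(i,\pi(i))$ over permutations. These are Algorithms 1 and 2 of \cite{hk}. Our results hold for both, with ties broken arbitrarily.

Both transitions are described by the function
\[
\kappa_n(h)=h^r\,(1\wedge nh^2)^{d-r}.
\]
Here is the intuition. Near a regular point, the population profile changes linearly in $r$ directions and is constant in the other $d-r$. The empirical profile still detects a move of length $s$ in the latter directions. About $ns$ sample points enter or leave a typical ball around the moving point, so the empirical profile changes by about $\sqrt{s/n}$. The nearby points whose empirical profiles are within $h$ of a given one thus occupy a volume of order $\kappa_n(h)$. Solving $n\kappa_n(h)=1$ and $n^2\kappa_n(h)=1$ gives, respectively,
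\[
\sacc=\begin{cases} n^{-d/(2d-1)} & r=1,\\ n^{-1/r} & r \ge 2,\end{cases}
\qquad\qquad
\sexa=\begin{cases} n^{-(d+2-r)/(2d-r)} & r \le 4,\\ n^{-2/r} & r \ge 4.\end{cases}
\]
Empirical fluctuations also serve as signatures in the degree profile method of \cite{dmwx}, where the edges are independent.

\subsection{Accuracy Analysis: The Threshold for Every Density}

\begin{theorem}
\label{thm:accuracy}
Under Assumption \ref{a:density} and the model \eqref{eq:model}, either rule satisfies, in probability,
\[
\frac1n\,\#\{i : \hat\pi(i)=\pi^\ast(i)\} \longrightarrow
\begin{cases} 1 & \text{if } \sigma/\sacc \to 0,\\ 0 & \text{if } \sigma/\sacc \to \infty.\end{cases}
\]
\end{theorem}

No separation, smoothness, or genericity is assumed, and there is no logarithmic gap between the two regimes.

\subsection{Exact Recovery Analysis}

\begin{theorem}
\label{thm:exact}
Under Assumption \ref{a:density} and the model \eqref{eq:model}, either rule satisfies the following.
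\begin{itemize}
\item[(i)] If $\sigma/\sexa \to \infty$, then $\P(\hat\pi=\pi^\ast) \to 0$.
\item[(ii)] Suppose that $\mu$ is rotationally invariant, or that its support is a compact set of regular points, as is the case for generic $\mu \in \mathscr{P}(B)$. If $\sigma/\sexa \to 0$, then $\P(\hat\pi=\pi^\ast) \to 1$.
\end{itemize}
\end{theorem}

For continuous $f$ and uniformly random $\pi^\ast$, every estimator of the permutation makes at least $c\,(n^2\sigma^d \wedge n)$ errors in expectation, even if $T$ and the $\theta_i$ are revealed \cite[Theorem 1.1]{so}. When $r=d$, our thresholds are $n^{-1/d}$ and $n^{-2/d}$, so they agree with these limits. The accuracy threshold is optimal only in this case. For example, in $\R^3$ the scales are as follows.
\begin{center}
\begin{tabular}{c|c|ccc}
rank & example & $\E\,\fT_1(\mu,\hat\mu)$ & $\sacc$ & $\sexa$ \\ \hline
$1$ & standard Gaussian & $n^{-1/2}$ & $n^{-3/5}$ & $n^{-4/5}$ \\
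$3$ & generic density on $B$ & $n^{-1/3}$ & $n^{-1/3}$ & $n^{-2/3}$
\end{tabular}
\end{center}

\paragraph{Summary and Insights} For $r \ge 3$, the sampling error of the DPD and the noise tolerance of matching have the same order $n^{-1/r}$. A low effective dimension, which helps in estimating the DPD, therefore harms pointwise matching by exactly the same factor.

\section{Conclusion}

For generic Euclidean objects, distance profiles lose only a constant factor, both as a relaxation of the GW distance and in their tolerance to noise. For the other densities, the loss in accuracy threshold is determined by the profile rank.

Several questions remain. All our results concern fixed $d$, and we have not estimated the degree or the typical size of $\Lambda$ as $d$ grows. Theorem \ref{thm:sample} has a logarithmic gap at $r=2$. Finally, points that are not regular may produce additional pairs with nearly equal profiles. They do not affect Theorem \ref{thm:accuracy}, but outside the two cases of Theorem \ref{thm:exact}(ii), we have proved only that $\sexa$ is an upper bound on the exact recovery threshold.

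\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:reverse}}
\label{sec:proof_reverse}

\begin{proof}
For a polynomial or a polynomial map, $\|\cdot\|$ denotes the Euclidean norm of its coefficients. All degrees below are bounded in terms of $d$. By compactness, $\|qq'\|$ is then comparable to $\|q\|\|q'\|$ for scalar polynomials $q,q'$.

Let $N=2d+1$ and $P=(P_1,\dots,P_N)$. Let $m$ be the vector of moments of $\mu$ of orders $1,\dots,2N$, and let $b$ be the mean of $\mu$. The central moment
\[
\bar P_k(x)=\int \big(|x-z|^2-P_1(x)\big)^k \dd\mu(z)
\]
is a universal polynomial in $P_1(x),\dots,P_k(x)$. Since the term $|x|^2$ cancels, $\bar P_k$ has degree at most $k$, and its part of degree $k$ is $\ell_k(x)=(-2)^k\int\langle x,z-b\rangle^k \dd\mu(z)$. Put $J=\det(\nabla\ell_2,\dots,\nabla\ell_{d+1})$. By Lemma \ref{lem:algebra}, $\Lambda_2=\|J\|^2$ is a nonzero polynomial in $m$, and there are a polynomial $\Lambda_1 \not\equiv 0$ and a polynomial map $G$ such that
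\begin{equation}
\label{eq:inverse}
\Lambda_1(m)\,x=G(m,P(x)) \qquad \text{for all } m \text{ and } x.
\end{equation}

Let $e=2N\deg G$ and $k_1=2Ne$. Choose $k_2 \ge k_1$ so that
\begin{equation}
\label{eq:count}
\binom{k_2+d}{d}>\binom{ek_2+d}{d}-\binom{ek_2-k_1+d}{d},
\end{equation}
which is possible because the right-hand side is $O(k_2^{d-1})$. Let $\Lambda_3$ be the Gram determinant in $L^2(\mu)$ of the monomials of degree at most $k_2$. It is a polynomial in the moments, and it is positive when $\mu$ has a density. Set $\delta=c\,(\Lambda_1\Lambda_2\Lambda_3)^2$, with $c>0$ chosen so that $\delta \le 1/2$ on $\mathscr{P}(B)$.

Assume $\delta>0$, and write $\alpha \lesssim \beta$ if $\alpha \le \delta^{-C}\beta$ with $C$ depending only on $d$. Then $1 \lesssim |\Lambda_i| \lesssim 1$ for $i=1,2,3$. Let $\epsilon=\Lin_p(\gamma)$, which we may assume finite. We prove $\Rig_p(\gamma) \lesssim \epsilon$. The theorem follows by taking $\Lambda$ to be a large power of $\delta$.

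\emph{Step 1: reduction to bounded $\nu$.} There are $x_0 \in B$ and $y_0$ with $W_p(\mu_{x_0},\nu_{y_0}) \le \epsilon$. Translate $\nu$ so that $y_0=0$. As $\mu_{x_0}$ is supported in $[0,2]$, projecting $y$ onto $2B$ moves it by at most $\epsilon$ in $L^p(\nu)$. This changes $\Rig_p$ by at most $\epsilon$ and, by \eqref{eq:lip}, changes $\Lin_p$ by at most $2\epsilon$. We may thus assume $\nu \in \mathscr{P}(2B)$. Then $\Rig_p(\gamma) \le 3$, so we may also assume $\epsilon \le \delta^{C_\ast}$, where $C_\ast=C_\ast(d)$ is as large as needed below.

\emph{Step 2: a polynomial map.} Let $P'$ and $\bar P'_k$ be the analogues of $P$ and $\bar P_k$ for $\nu$. Define $S(y)=G(m,P'(y))/\Lambda_1(m)$. Then $\deg S \le e$ and $\|S\| \lesssim 1$. For $x \in B$ and $y \in 2B$, we have $|P(x)-P'(y)| \lesssim W_1(\mu_x,\nu_y)$, because $t^{2k}$ is Lipschitz on $[0,3]$. By \eqref{eq:inverse}, it follows that
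\begin{equation}
\label{eq:graph}
|x-S(y)|+|P(S(y))-P'(y)| \lesssim W_1(\mu_x,\nu_y).
\end{equation}

\emph{Step 3: from values to coefficients.} We claim that $\|q\| \lesssim \int|q| \dd\nu$ whenever $\deg q \le k_1$. Normalize $\|q\|=1$. Among polynomials of degree at most $ek_2$, the multiples of $q$ have codimension at most the right-hand side of \eqref{eq:count}. Hence there is a polynomial $H$ with $\deg H \le k_2$, $\|H\|=1$, and $H\circ S=qq'$ for some polynomial $q'$. Necessarily $\|q'\| \lesssim 1$. Using $1 \lesssim \Lambda_3$ and integrating \eqref{eq:graph} against $\gamma$, we obtain
\[
1 \lesssim \int H^2 \dd\mu \lesssim \int |H| \dd\mu \lesssim \int |H\circ S| \dd\nu+\epsilon \lesssim \int|q| \dd\nu+\epsilon.
\]
As $\epsilon$ is small, the claim follows. Applying it to the components of $P\circ S-P'$ and using \eqref{eq:graph} again gives
\begin{equation}
\label{eq:coeff}
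\|P\circ S-P'\| \lesssim \epsilon, \qquad\text{and hence}\qquad \|\bar P_k\circ S-\bar P'_k\| \lesssim \epsilon \quad (k \le N).
\end{equation}

\emph{Step 4: a rough bound.} Split $S=S_0+\dots+S_e$ into homogeneous parts. Write $S_1(y)=Ay$ and $V=\sum_{j\ge2}S_j$. Since $P_1(x)-|x-b|^2$ is constant, \eqref{eq:coeff} says that $|S(y)-b|^2-|y|^2$ is affine up to an error $\lesssim \epsilon$. For $j \ge 2$, its part of degree $2j$ is $|S_j|^2$ plus terms containing some $S_i$ with $i>j$. Thus $\|S_j\|^2 \lesssim \epsilon+\sum_{i>j}\|S_i\|$. Downward induction on $j$, followed by a comparison in degree two, yields
\begin{equation}
\label{eq:rough}
\|V\| \lesssim \epsilon^{2^{-e}}, \qquad \|A^\top A-I\| \lesssim \epsilon+\|V\|.
\end{equation}
In particular, $A$ and $A^{-1}$ have operator norm at most $2$, and so $1 \lesssim \|J\circ A\|$.

\emph{Step 5: the linear bound.} For $2 \le k \le d+1$, the polynomial $\bar P_k\circ S$ equals
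\[
\bar P_k(S_0+Ay)+\langle\nabla\bar P_k(S_0+Ay),V(y)\rangle
\]
up to an error $\lesssim \|V\|^2$. Fix $j \ge 2$ and compare the parts of degree $k-1+j$ in \eqref{eq:coeff}. Neither $\bar P_k(S_0+Ay)$ nor $\bar P'_k$ contributes, as both have degree at most $k$. Therefore
\[
\big\|\langle\nabla\ell_k(Ay),S_j(y)\rangle\big\| \lesssim \epsilon+\|V\|^2+\sum_{i>j}\|S_i\| \qquad (2 \le k \le d+1).
\]
By Cramer's rule, the same bound holds for $\|(J\circ A)S_j\|$, and hence for $\|S_j\|$. Downward induction gives $\|V\| \lesssim \epsilon+\|V\|^2$. The first bound in \eqref{eq:rough} lets us absorb the quadratic term, so $\|V\| \lesssim \epsilon$. The second bound and the polar decomposition then give an orthogonal matrix $O$ with $\|A-O\| \lesssim \epsilon$. With $Ty=S_0+Oy$, \eqref{eq:graph} becomes $|x-Ty| \lesssim W_1(\mu_x,\nu_y)+\epsilon$. Taking the norm in $L^p(\gamma)$ completes the proof.
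\end{proof}

\subsection{Proof of Theorem \ref{thm:sample}}

From here on, constants may depend on $\mu$. We write $D(x,x')=W_1(\mu_x,\mu_{x'})$ and $\hat\mu=\frac1n\sum_i\delta_{\theta_i}$. The law $\mu_x$ is determined by the numbers $P_k(x)$, because its symmetrization has a finite exponential moment.

\begin{proof}
\emph{Lower bounds.} Take a chart $U$ from Lemma \ref{lem:chart} with $\mu(U)>0$. For any $\rho \in \mathscr{P}(\R)$, the set $\{x \in U : W_1(\mu_x,\rho) \le h\}$ has diameter at most $Ch$ in the coordinates $u$, and so has mass at most $Ch^r$. Take $h=cn^{-1/r}$ with $c$ small. If $\nu$ has $n$ atoms, then half of the mass of $U$ has profiles farther than $h$ from the profiles of all these atoms. Hence $\fT_1(\mu,\nu) \ge h\mu(U)/2$.

Next, comparing the means of the profiles gives
\[
\fT_1(\mu,\hat\mu) \ge \Big|\frac1{n^2}\sum_{i,j}|\theta_i-\theta_j|-\E|\theta_1-\theta_2|\Big|.
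\]
The function $x \mapsto \E|x-Z|$ is strictly convex, so it is not $\mu$-almost surely constant. The V-statistic above is therefore nondegenerate, and its central limit theorem gives $\E\,\fT_1(\mu,\hat\mu) \ge cn^{-1/2}$.

\emph{Upper bound.} By the Hilbert basis theorem, finitely many of the polynomials $P_k(x)-P_k(x')$ generate an ideal containing all of them. So there is $L$ such that $F=(P_1,\dots,P_L)$ determines the profile. Let $\tau(x)$ be the lexicographically first point of minimal norm in $F^{-1}(F(x))$. Then $|\tau(x)| \le |x|$, and $D(x,x') \le |\tau(x)-\tau(x')|$ by \eqref{eq:lip}.

The set $\Gamma=\tau(\R^d)$ is semialgebraic. Its dimension is at most $r$, because $F$ is injective on $\Gamma$ and has rank at most $r$ everywhere. A semialgebraic set of dimension at most $r$, intersected with a ball of radius $R$, is covered by $C(R/\epsilon)^r$ balls of radius $\epsilon \le R$, where $C$ depends only on $d$ and on the number and degrees of the defining polynomials \cite[Corollary 5.7]{yc}.

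Let $\alpha=\tau_\#\mu$ and $\hat\alpha=\tau_\#\hat\mu$. Every coupling of these measures lifts to a coupling of $\mu$ and $\hat\mu$. The decomposition used in \cite{hk} thus gives
\begin{equation}
\label{eq:decomp}
\fT_1(\mu,\hat\mu) \le W_1(\alpha,\hat\alpha)+\frac1n\sum_i W_1(\mu_{\theta_i},\hat\mu_{\theta_i}).
\end{equation}
The second term has expectation at most $Cn^{-1/2}$. Indeed, condition on $\theta_i$ and apply Lemma \ref{lem:fluct} with $A_l=|\theta_i-\theta_l|$ and $B_l=0$ for $l \ne i$; the index $l=i$ contributes $O(1/n)$.

For the first term, let $E_0=(-1,1]^d$ and $E_l=2^lE_0\setminus 2^{l-1}E_0$. Let $\mathcal{Q}_{l,j}$ be the partition of $2^lE_0$ into $2^{jd}$ equal cubes. By \cite[Lemmas 5 and 6]{fg},
\[
W_1(\alpha,\hat\alpha) \le C\sum_{l,j\ge0}2^{l-j}\sum_{Q \in \mathcal{Q}_{l,j}}|\alpha(Q\cap E_l)-\hat\alpha(Q\cap E_l)|.
\]
At most $C2^{jr}$ cubes meet $\Gamma$. By Cauchy-Schwarz, the inner sum has expectation at most $C\alpha(E_l)^{1/2}(1\wedge 2^{jr}/n)^{1/2}$. The sum $\sum_l2^l\alpha(E_l)^{1/2}$ is finite because $|\tau(x)| \le |x|$. Summing over $j$ gives the stated rate.
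\end{proof}

\subsection{Proofs of Theorems \ref{thm:accuracy} and \ref{thm:exact}: Below the Thresholds}

By invariance, we take $T$ and $\pi^\ast$ to be identities in this subsection and the next. We use the elementary bounds
\begin{equation}
\label{eq:scales}
\lambda\kappa_n(h) \le \kappa_n(\lambda h) \le \lambda^{2d}\kappa_n(h) \quad (\lambda \ge 1), \qquad n^{-1} \le \sexa \le n^{-2/d}, \qquad \sexa \le \sacc \le n^{-1/d}.
\end{equation}

\begin{proof}
Let $\hat D(i,j)=W_1(\hat\mu_{\theta_i},\hat\mu_{\theta_j})$ and $\eta_i=|\xi_i|+|\zeta_i|+3\sqrt d$. With probability tending to one, $\frac1n\sum_l(|\xi_l|+|\zeta_l|) \le 3\sqrt d$. We work on this event. By \eqref{eq:lip},
\begin{equation}
\label{eq:perturb}
|W(i,j)-\hat D(i,j)| \le \sigma(\eta_i+\eta_j) \qquad \text{for all } i,j.
\end{equation}

\emph{Exact recovery.} If $\hat D(i,j)>3\sigma(\eta_i+\eta_j)$ for all $i \ne j$, then every row of $W$ has its unique minimum on the diagonal, and both rules succeed. The $\eta_i$ are independent of the locations and have moments of all orders. Under either hypothesis of Theorem \ref{thm:exact}(ii), Lemma \ref{lem:collision} and \eqref{eq:scales} therefore bound the probability that some pair violates this inequality by
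\[
Cn^2\big(\kappa_n(\sigma)+\sigma^d+e^{-cn}\big).
\]
This tends to zero if $\sigma/\sexa \to 0$.

\emph{Accuracy.} Suppose $\sigma/\sacc \to 0$. Fix $\delta>0$ and a compact set $K$ of regular points with $\mu(K) \ge 1-\delta$. Let $M \to \infty$ so slowly that $M\sigma/\sacc \to 0$. Call $i$ good if $\theta_i \in K$, $\eta_i \le M$, and $\hat D(i,j)>10M\sigma$ for every $j \ne i$ with $\theta_j \in K$. By Lemma \ref{lem:collision}, the number $N_{\mathrm{bad}}$ of other indices has expectation at most $(\delta+o(1))n$. For distinct good $i,j$, \eqref{eq:perturb} gives
\[
W(i,i) \le 2M\sigma, \qquad W(i,j)>8M\sigma.
\]

Under the nearest profile rule, a good index is thus never matched to another good index. Two good indices $i,j$ cannot share a match $l$ either, since then
\[
W(i,j) \le W(i,l)+W(j,l)+W(j,j) \le 6M\sigma.
\]
The mismatched good indices are therefore mapped injectively to bad ones, and there are at most $2N_{\mathrm{bad}}$ errors.

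Under the assignment rule, at most $2N_{\mathrm{bad}}$ pairs $(i,\hat\pi(i))$ involve a bad index. Every other error costs at least $8M\sigma$, while the total cost is at most $\sum_iW(i,i) \le Cn\sigma$. So there are at most $2N_{\mathrm{bad}}+Cn/M$ errors. As $\delta$ is arbitrary, the accuracy of both rules tends to one.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:accuracy} and \ref{thm:exact}: Above the Thresholds}

As in \cite{knw,wwxy}, we look for transpositions that lower the cost. We find them by applying a birthday argument to the exchangeable pairs $(X_i,Y_i)$, using cells adapted to the empirical profiles.

\begin{proof}
Let $k=1$ for Theorem \ref{thm:accuracy} and $k=2$ for Theorem \ref{thm:exact}(i). By \eqref{eq:scales}, $n^k\kappa_n(\sigma) \to \infty$ and $n\sigma \to \infty$. Let $M \to \infty$ so slowly that $h=\sigma/M$ satisfies $nh \to \infty$ and that $n^k\kappa_n(\sigma)/M^{4d} \to \infty$. Put $s=1\wedge nh^2$, so that $s \ge h$ for large $n$.

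\emph{Step 1: a correct match costs order $\sigma$.} By \eqref{eq:lip}, $\E\,W(1,1)^2 \le C\sigma^2$, with $C$ depending only on $d$. For a lower bound, let $g(z)=(1+|z|^2)^{1/2}$, which is a $1$-Lipschitz function of $|z|$ and has bounded Hessian. Taylor's formula and the law of large numbers give
\[
\frac{W(1,1)}{\sigma} \ge \frac1{n\sigma}\Big|\sum_l \big(g(X_1-X_l)-g(Y_1-Y_l)\big)\Big| \longrightarrow |\langle\nabla(g*\mu)(\theta_1),\xi_1-\zeta_1\rangle|
\]
in probability. The limit is almost surely positive, since $g*\mu$ is strictly convex. Hence
\begin{equation}
\label{eq:diag}
\P\big(W(1,1) \le \lambda_n\sigma\big) \to 0 \qquad \text{whenever } \lambda_n \to 0.
\end{equation}

\emph{Step 2: cells and types.} Fix $\delta \in (0,1/2)$. Choose finitely many disjoint Borel sets, called pieces, of total mass at least $1-\delta$, each contained in a chart of Lemma \ref{lem:chart}. Cut each piece into cells using a grid with side $h$ in the coordinates $u$ and side $s$ in the coordinates $v$. There are at most $C/\kappa_n(h)$ cells. Each has Euclidean diameter at most $Cs$ and $D$-diameter at most $Ch$.

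A type is an ordered pair $(a,b)$ of cells of the same piece, at Euclidean distance at most $M\sigma=M^2h$ from each other. A cell belongs to at most $CM^{2d}$ types, so the number of types satisfies
\[
N_{\mathrm{type}} \le CM^{4d}/\kappa_n(\sigma)=o(n^k).
\]
Say that $i$ has type $(a,b)$ if $X_i \in a$ and $Y_i \in b$, and let $p_{ab}$ be the probability of this event. By exchangeability, $p_{ab}=p_{ba}$. By continuity of translation in $L^1$, the probability that $\theta_i$ lies in a piece while $X_i$ or $Y_i$ lies outside it tends to zero. Also $\P(|X_i-Y_i|>M\sigma) \to 0$. Thus $\sum p_{ab} \ge 1-\delta-o(1)$.

\emph{Step 3: opposite types can be swapped cheaply.} Let $D_\sigma$ be the analogue of $D$ for the common law of $X_l$ and $Y_l$. The variable $|x-X_l|$ has the law of $\big||x-\theta_l|e_1+\sigma\xi_l\big|$, where $e_1$ is a unit vector. It follows that $D_\sigma \le D$. Choose a point $z_a$ in each cell and put $\Delta_{ab}=D_\sigma(z_a,z_b)$. For $i$ of type $(a,b)$, define
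\[
R_i=W_1(\hat\mu^X_{X_i},\hat\mu^X_{z_a})+W_1(\hat\mu^Y_{Y_i},\hat\mu^X_{z_b})+|W(i,i)-\Delta_{ab}|.
\]
If $j$ has the opposite type $(b,a)$, the triangle inequality gives
\begin{align}
W(i,j)+W(j,i) &\le R_i+R_j, \label{eq:swap1}\\
W(i,j)+W(j,i)-W(i,i)-W(j,j) &\le R_i+R_j-2\Delta_{ab}. \label{eq:swap2}
\end{align}

Condition on $(X_i,Y_i,X_j,Y_j)$, where $i$ and $j$ both have types and possibly $j=i$. For $x,y$ in the pieces, Lemma \ref{lem:fluct} applied to the other indices shows that $W_1(\hat\mu^X_x,\hat\mu^X_y)$ and $W_1(\hat\mu^X_x,\hat\mu^Y_y)$ differ from $D_\sigma(x,y)$ by at most
\[
C\sqrt{(|x-y|+\sigma)/n}+C/n
\]
in conditional mean. The points compared in $R_i$ are within $C(s+M\sigma)$ of each other, and cells have $D_\sigma$-diameter at most $Ch$. Since $\sqrt{s/n} \le h$ and $\sqrt{M\sigma/n}=\sigma/\sqrt{nh}$, we conclude that
\begin{equation}
\label{eq:R}
\E[R_i \mid X_i,Y_i,X_j,Y_j] \le \epsilon_n\sigma, \qquad \epsilon_n:=C\big(M^{-1}+(nh)^{-1/2}\big) \to 0.
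\end{equation}

\emph{Step 4: accuracy ($k=1$).} Pair up indices of opposite types for as long as possible. For $a \ne b$, the difference between the counts of $(a,b)$ and $(b,a)$ has mean zero and variance $2np_{ab}$. For $a=b$, at most one index is left over. The expected number of unpaired indices is therefore at most
\[
(\delta+o(1))n+\sqrt{2nN_{\mathrm{type}}}+N_{\mathrm{type}}=(\delta+o(1))n.
\]
Consider the permutation that swaps each pair and fixes the other indices. By \eqref{eq:swap1} and \eqref{eq:R}, the pairs have expected total cost at most $n\epsilon_n\sigma$. By Cauchy-Schwarz and Step 1, the other indices have expected total cost at most $Cn\sigma\sqrt{\delta+o(1)}$, with $C$ independent of $\delta$. Neither rule costs more than this permutation. Since $\delta$ is arbitrary,
\[
\E\sum_iW(i,\hat\pi(i)) \le \lambda_n^2\,n\sigma \qquad \text{for some positive } \lambda_n \to 0.
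\]
The expected fraction of correct matches is then at most $\lambda_n+\P(W(1,1) \le \lambda_n\sigma)$, which tends to zero by \eqref{eq:diag}.

\emph{Step 5: exact recovery ($k=2$).} Discard the types with $\Delta_{ab} \le \sqrt{\epsilon_n}\,\sigma$; this set is closed under reversal. Given that index $1$ has such a type, \eqref{eq:R} shows that $W(1,1) \le 2\sqrt{\epsilon_n}\,\sigma$ with probability at least $1-\sqrt{\epsilon_n}$. By \eqref{eq:diag}, the discarded types have total probability $o(1)$. Summing over the remaining types, we have $\beta:=\sum p_{ab}^2 \ge c/N_{\mathrm{type}}$.

Let $N_{\mathrm{pair}}$ count the unordered pairs of indices with opposite remaining types. Then $\E N_{\mathrm{pair}}=\binom n2\beta \to \infty$, and
\[
\operatorname{Var}N_{\mathrm{pair}} \le \E N_{\mathrm{pair}}+n^3\sum p_{ab}^3 \le \E N_{\mathrm{pair}}+(n^2\beta)^{3/2}.
\]
Thus $N_{\mathrm{pair}}/\E N_{\mathrm{pair}} \to 1$ in probability. By \eqref{eq:R}, the expected number of these pairs with $R_i+R_j \ge \sqrt{\epsilon_n}\,\sigma$ is at most $2\sqrt{\epsilon_n}\,\E N_{\mathrm{pair}}$. With probability tending to one, some pair therefore makes the right-hand side of \eqref{eq:swap2} negative. The identity is then not an optimal assignment. Moreover, $W(i,j)<W(i,i)$ or $W(j,i)<W(j,j)$, so the nearest profile rule also errs.
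\end{proof}

\section{Lemmas}
\label{sec:lemmas}

The first lemma uses the notation of Appendix \ref{sec:proof_reverse}. Its dimension count is the one behind Whitney's embedding theorem; see \cite{dg} for a related use with geometric invariants.

\begin{lemma}
\label{lem:algebra}
The determinant $J$ is a nonzero polynomial in $(m,x)$, and \eqref{eq:inverse} holds for some real polynomial $\Lambda_1 \not\equiv 0$ and real polynomial map $G$.
\end{lemma}

\begin{proof}
The definitions make sense for any real vector $m$, if integration is replaced by the linear functional $\E_m$ with $\E_m1=1$ and $\E_mz^\alpha=m_\alpha$. Choose $m$ with coordinates algebraically independent over $\Q$. For complex vectors, $|x|^2$ and $\langle x,z\rangle$ denote the polynomial extensions of these expressions.

Suppose that $q_1,\dots,q_j$ are polynomials in $z$ of distinct positive degrees at most $2N$, with coefficients in a field $\mathbb{F} \subset \CC$, and that $\E_mq_i=0$ for all $i$. These independent affine equations express $j$ coordinates of $m$ in terms of $\mathbb{F}$ and the other coordinates. So $\mathbb{F}$ has transcendence degree at least $j$. We use this observation three times.

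First, if $P(x)=P(x')$ for distinct $x,x' \in \CC^d$, take $q_k=|x-z|^{2k}-|x'-z|^{2k}$ for $k \le N$. These have degrees $2k-1$, but $\Q(x,x')$ has transcendence degree at most $2d<N$. Thus $P$ is injective on $\CC^d$. Second, the polynomials $q_k=\langle v,x-z\rangle|x-z|^{2k-2}$ with $v \ne 0$ show in the same way that the differential of $P$ is injective everywhere. Third, suppose $\ell_2,\dots,\ell_{d+1}$ have a common zero $x \ne 0$, scaled to have one coordinate equal to $1$. Put $t=\langle x,b\rangle$ and take $q_k=(\langle x,z\rangle-t)^k$ for $1 \le k \le d+1$. This is impossible, since $\Q(x,t)$ has transcendence degree at most $d$.

By the Nullstellensatz, the ideal $(\ell_2,\dots,\ell_{d+1})$ therefore contains all monomials of large degree. Induction on the degree shows that $\CC[x]$ is a finite module over $\CC[\ell_2,\dots,\ell_{d+1}]$, and also over $\CC[\bar P_2,\dots,\bar P_{d+1}]$. The first fact implies that these $\ell_k$ are algebraically independent, so $J \not\equiv 0$. The second implies that $P \colon \CC^d \to \CC^N$ is a finite map.

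A finite map of complex varieties that is injective on points and on tangent spaces is an isomorphism onto its closed image \cite[Theorem 14.9]{harris}. Hence each coordinate $x_i$ is a linear combination of monomials in $P_1,\dots,P_N$. The coefficients solve a linear system over $\Q(m)$, so they can be chosen in $\Q(m)$. Clearing denominators gives \eqref{eq:inverse} for our $m$. By algebraic independence, the identity holds for all $m$.
\end{proof}

Assumption \ref{a:density} is in force for the rest of this appendix.

\begin{lemma}
\label{lem:chart}
Every regular point has a bounded open neighborhood $U$, called a chart, with a bi-Lipschitz bijection $(u,v) \colon U \to (0,1)^r\times(0,1)^{d-r}$ such that
\[
c\,|u(x)-u(x')| \le D(x,x') \le C\,|u(x)-u(x')| \qquad (x,x' \in U).
\]
\end{lemma}

\begin{proof}
Choose $\tilde u=(P_{k_1},\dots,P_{k_r})$ with independent gradients at the point, and complete it to smooth coordinates $(\tilde u,v)$ ranging over a small box. By maximality of $r$, every $P_k$ depends only on $\tilde u$ in this box, and hence so does $\mu_x$. Let
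\[
u_i(x)=\int |x-z|^{2k_i}\chi(|x-z|/R) \dd\mu(z),
\]
where $\chi$ is smooth, compactly supported, and equal to $1$ near zero. For large $R$, the gradients of the $u_i$ at the point are still independent. Since $u$ depends only on $\mu_x$, it is a smooth function of $\tilde u$ with invertible derivative at the point. After shrinking and an affine rescaling, $(u,v)$ has the stated range, and $\mu_x$ depends only on $u$. The lower bound holds because $u_i$ is the integral of a Lipschitz function against $\mu_x$. For the upper bound, replace $x'$ by the point with coordinates $(u(x'),v(x))$ and apply \eqref{eq:lip}.
\end{proof}

\begin{lemma}
\label{lem:fluct}
Let $(A_l,B_l)$, $l \in [m]$, be independent copies of a pair $(A,B)$ of nonnegative random variables with moments of all orders. Let $\phi_l(t)=1\{A_l \le t\}-1\{B_l \le t\}$ and $F=\|\sum_l(\phi_l-\E\phi_l)\|_1$. Then, for $q \ge 2$,
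\[
\E F \le \sqrt{\pi m\,\E\big[|A-B|(1+A^2+B^2)\big]}, \qquad \E|F-\E F|^q \le C_q\,m^{q/2}\,\E|A-B|^q.
\]
\end{lemma}

\begin{proof}
We have $\E F \le \sqrt m\int(\E|\phi_1(t)|)^{1/2} \dd t$, and Cauchy-Schwarz with the weight $1+t^2$ gives the first bound. The $l$-th increment of the Doob martingale of $F$ is at most $|A_l-B_l|+\E|A-B|$ in absolute value. The inequalities of Burkholder and Minkowski give the second bound.
\end{proof}

In the last two lemmas, for $x,x' \in \R^d$ we write
\[
w=1+|x|+|x'|, \qquad \phi_z(t)=1\{|x-z| \le t\}-1\{|x'-z| \le t\}.
\]
We also use that a sphere meets a bounded convex set in area at most the surface area of that set. The next lemma shows that empirical profiles separate two points even when their population profiles agree.

\begin{lemma}
\label{lem:smallball}
There is $c>0$ such that, for all $m \ge 1$, $0<s \le 1$, and $|x-x'| \ge sw$,
\[
\P\bigg(\Big\|\sum_{l=1}^m\phi_{\theta_l}\Big\|_1 \le \frac{c\,ms}{\sqrt{1+ms}}\bigg) \le \exp\Big(-\frac{c\,m}{1+ms}\Big).
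\]
\end{lemma}

\begin{proof}
If $H$ is the hyperplane bisecting $x$ and $x'$, then
\[
\big||x-z|-|x'-z|\big|=\frac{2|x-x'|\operatorname{dist}(z,H)}{|x-z|+|x'-z|} \ge s\,\frac{\operatorname{dist}(z,H)}{1+|z|}.
\]
By Assumption \ref{a:density}, there is $c_1 \in (0,1)$, independent of $H$, such that for $z=\theta_l$ the right-hand side exceeds $2c_1s$ with probability at least $3/4$.

Tile $\R^d$ by cubes of diameter $c_1s$. Given the cube containing $\theta_l$, let $\theta'_l$ be a conditionally independent copy of $\theta_l$, independently over $l$. Put $\psi_l=\phi_{\theta_l}-\phi_{\theta'_l}$. Then $\E\psi_l=0$ and $\psi_l=\pm1_I\pm1_{I'}$, where $I$ is the interval between $|x-\theta_l|$ and $|x-\theta'_l|$, and $I'$ is its analogue for $x'$. Both have length at most $c_1s$, so they are disjoint with probability at least $3/4$. A spherical shell of width $2\epsilon s$ meets a cube $Q$ in volume at most $C\epsilon\operatorname{vol}(Q)$. Hence
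\[
\P(|I| \le \epsilon s) \le C\epsilon\sum_Q\operatorname{vol}(Q)\sup_Qf \le C\epsilon.
\]
With $\epsilon$ small, we find that $\omega(t)=\E\psi_l(t)^2$ satisfies $\int\omega(t) \dd t \ge cs$. Moreover, $\omega(t) \le Cs$ for all $t$. Indeed, $\psi_l(t) \ne 0$ forces $\theta_l$ into one of two shells of width $2s$, and summing over unit cubes shows that each such shell has mass at most $Cs$.

The sum $\sum_l\psi_l(t)$ has second moment $m\omega(t)$ and fourth moment at most $4m\omega(t)+3m^2\omega(t)^2$. By H\"older's inequality, $F^\circ=\|\sum_l\psi_l\|_1$ satisfies
\[
\E F^\circ \ge \int\frac{m\omega(t)}{\sqrt{4+3m\omega(t)}} \dd t \ge 4a, \qquad a:=\frac{c\,ms}{\sqrt{1+ms}}.
\]
Changing one pair $(\theta_l,\theta'_l)$ changes $F^\circ$ by at most $4s$. McDiarmid's inequality thus gives $\P(F^\circ \le 2a) \le \exp(-cm/(1+ms))$. Finally, given all the cubes, $\sum_l\phi_{\theta_l}$ and $\sum_l\phi_{\theta'_l}$ are independent and identically distributed. By the triangle inequality and Jensen's inequality,
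\[
\P\Big(\Big\|\sum_l\phi_{\theta_l}\Big\|_1 \le a\Big)^2 \le \P(F^\circ \le 2a). \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:collision}
Let $K$ be a compact set of regular points, or let $\mu$ be rotationally invariant and $K=\R^d$. There are $c,C$, depending on $\mu$ and $K$, such that for all $n \ge 4$ and $h>0$,
\[
\P\big(\theta_1,\theta_2 \in K,\ W_1(\hat\mu_{\theta_1},\hat\mu_{\theta_2}) \le h\big) \le C\big(\kappa_n(h)+h^d+e^{-cn}\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: population profiles.} We first show that, for $h>0$ and $0<s \le 1$,
\begin{equation}
\label{eq:volume}
\mu^{\otimes2}\big\{(x,x') \in K^2 : D(x,x') \le hw^2,\ |x-x'| \le sw\big\} \le Ch^rs^{d-r}.
\end{equation}
If $K$ is compact, then $w$ is bounded and finitely many charts cover $K$. For fixed $x$, the admissible $x'$ in one chart form a set of diameter at most $Ch$ in $u$ and $Cs$ in $v$. This proves \eqref{eq:volume}.

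If $\mu$ is rotationally invariant, translate its center to the origin. The function $\rho(t)=\E|te_1-Z|$ is even and convex. It is strongly convex on $[-1,1]$, where the second derivative of $|te_1-z|$ is at least $(|z|^2-z_1^2)/(1+|z|)^3$. Thus $\rho'(t) \ge ct/(1+t)$ for $t \ge 0$, and
\[
D(x,x') \ge \big|\rho(|x|)-\rho(|x'|)\big| \ge c\,|x|\,\big||x|-|x'|\big|/w.
\]
Fix $x$ and an integer $l \ge 1$. The admissible $x'$ with $l \le w<l+1$ lie in a shell of width $Chl^3/|x|$ and in a ball of radius $2sl$. They have volume at most $Chs^{d-1}l^{d+2}/|x|$, and $f(x)f(x') \le Ce^{-c_0l}$ there. Integrate over $|x| \le l$, using $d \ge 2$, and sum over $l$. This gives \eqref{eq:volume}, as $r=1$.

\emph{Step 2: conditioning.} Condition on $\theta_1=x$ and $\theta_2=x'$, and let $m=n-2 \ge n/2$. These two points contribute the same atoms, at $0$ and $|x-x'|$, to both empirical profiles. We must therefore integrate
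\[
p(x,x')=\P\Big(\Big\|\sum_{l=3}^n\phi_{\theta_l}\Big\|_1 \le nh\Big)
\]
over $K^2$. Note that $\|\E\phi_{\theta_l}\|_1=D(x,x')$.

Let $0<s \le 1$, $h' \ge h\vee\sqrt{s/n}$, and $|x-x'| \le sw$. By Lemma \ref{lem:fluct}, the norm $F$ of the centered sum satisfies $(\E F^q)^{1/q} \le C_q\,nh'w^2$. If $D(x,x') \ge 4h'$, the event defining $p$ forces $F \ge nD(x,x')/4$. Markov's inequality with $q=2r+2$ gives
\[
p(x,x')^{1/2} \le C\big(1\wedge h'w^2/D(x,x')\big)^{r+1},
\]
and this is trivial if $D(x,x')<4h'$. Summing over dyadic ranges of $D(x,x')/(h'w^2)$ and using \eqref{eq:volume}, we obtain
\begin{equation}
\label{eq:sqrtp}
\int_{K^2}1\{|x-x'| \le sw\}\,p^{1/2} \dd\mu^{\otimes2} \le C(h')^rs^{d-r}.
\end{equation}

\emph{Step 3: the case $h \ge 1/n$.} Let $C_1$ be a large constant and $s=1\wedge C_1nh^2$. By \eqref{eq:sqrtp} with $h'=\sqrt{C_1}\,h$, the pairs with $|x-x'| \le sw$ contribute at most $C\kappa_n(h)$. If $s=1$, there are no other pairs. Otherwise $ms \ge C_1/2$, and for large $C_1$ the threshold in Lemma \ref{lem:smallball} is at least $nh$. So $p \le e^{-c/s}$ on the other pairs. Write $p=p^{1/2}p^{1/2}$ and apply \eqref{eq:sqrtp} with $1$ and $n^{-1/2}$ in place of $s$ and $h'$. The contribution of these pairs is at most
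\[
Ce^{-c/s}n^{-r/2} \le Cs^{d-r/2}n^{-r/2} \le C\kappa_n(h).
\]

\emph{Step 4: the case $h<1/n$.} Let $s=C_1h$. If $s>1$, the term $Ch^d$ makes the claim trivial. Otherwise, the pairs with $|x-x'| \le sw$ satisfy $D(x,x') \le sw^2$, so they have mass at most $Cs^d \le Ch^d$ by \eqref{eq:volume}. For the other pairs, $ms \le C_1$, and the threshold in Lemma \ref{lem:smallball} is again at least $nh$ if $C_1$ is large. Hence $p \le e^{-cn}$ there.
\end{proof}

\end{document}
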